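\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\title{Gradient stability of coRNN: A short proof and the sharp form of the bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

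\begin{document}
\maketitle

\begin{abstract}
The main theoretical result on the coupled oscillatory recurrent neural network (coRNN) of Rusch and Mishra is an upper bound on the gradient of the loss. We replace its proof by a few applications of the triangle inequality, which give an explicit estimate for all weights and all time steps. The published bound follows, with its constant, when the time step is small in terms of the sequence length, the width and the inputs. It also follows uniformly in the sequence length for normalized data, under the strongest form of the original weight condition. We show that it is false in the full generality in which it was claimed, and that the same short argument gives the correct bound, up to an absolute constant, over the whole range of the weight condition.
\end{abstract}

\section{Introduction}
The gradient of a recurrent neural network (RNN) can grow or decay exponentially with the length of the input sequence, and either behavior obstructs training \citep{pascanu}. \citet{cornn} designed coRNN, a discretized network of damped oscillators, to avoid this. Their central estimate (Proposition 3.2 there) says that under a condition on the weights, every partial derivative of the loss is bounded in terms of the width of the network and the size of the targets.

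The original argument has several stages. It proves an energy inequality, expands the gradient into products of block Jacobians, bounds the blocks, linearizes the products in the time step, and treats short-term and long-term dependencies separately. Higher-order terms are discarded along the way.

In this article, we observe that \emph{one scalar recursion replaces all of these stages}. The resulting proof takes about ten lines and discards no terms. It also shows that the discarded terms matter: the published inequality fails for some admissible networks, so we cannot prove it without qualification. We instead \emph{prove a bound that needs no condition on the weights, deduce the published inequality under explicit hypotheses, and determine the worst-case gradient under the original condition up to an absolute constant}.

\section{The RNN and its gradient bound}
Fix a time step $h=\Delta t\in(0,1)$ and a length $N$ with $Nh\le1$, and write $t_n=nh$ and $\delta=1/(1+h)$. Given inputs $\bu_n\in\R^d$, the hidden states $\by_n,\bz_n\in\R^m$ start from $\by_0=\bz_0=0$ and satisfy, for $1\le n\le N$,
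\begin{equation}\label{eq:rnn}
\begin{aligned}
\by_n&=\by_{n-1}+h\bz_n,\\
(1+h)\bz_n&=\bz_{n-1}-h\by_{n-1}+h\sigma(\bA_{n-1}),\qquad
\bA_{n-1}=\bW\by_{n-1}+\cW\bz_{n-1}+\bV\bu_n+\bb,
\end{aligned}
\end{equation}
with $\sigma=\tanh$. This is the version of coRNN for which the bound was stated. For targets $\bar\by_n\in\R^m$, the loss is
\[
\E=\frac1N\sum_{n=1}^N\E_n,\qquad \E_n=\frac12\|\by_n-\bar\by_n\|_2^2 .
\]
Below, $\theta$ is any entry of $\bW,\cW,\bV$ or $\bb$, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. We set
\[
\bar Y=\max_n\|\bar\by_n\|,\qquad U=\max\Big\{1,\max_n\|\bu_n\|\Big\},\qquad
\eta=\frac{h}{1+h}\max\big\{1+\|\bW\|,\|\cW\|\big\}.
\]

\paragraph{Motivation and background.}
Proposition 3.2 of \citet{cornn} asserts that if $h\ll1$ and
\begin{equation}\label{eq:assm}
\eta\le h^r,\qquad \tfrac12\le r\le1,
\end{equation}
then
\begin{equation}\label{eq:RM}
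\left|\frac{\partial\E}{\partial\theta}\right|\le\frac32\left(m+\bar Y\sqrt m\right).
\end{equation}
The hypothesis $h\ll1$ can be read in two ways. In the first, the length, the width and the data are given, and $h$ is then taken small. With this reading the assertion is true, and we prove all of it. In the second, $h=1/N$ and $N$ is large. This reading is the relevant one for long sequences, and the original proof uses it in its last step. With it, the assertion is false for every $r$. For $r=1$ it suffices to normalize the data, whereas for $r<1$ an exponential factor is missing.

\paragraph{Related work.}
Later analyses of related architectures also expand the gradient into products of Jacobians \citep{unicornn,lem}. We propagate derivatives forward in time instead. This idea is classical \citep{rtrl}. \citet{ribeiro} use it to obtain growth rates for the gradients of general RNNs, and \citet[Section D.1]{cornn} write down the forward equation for their continuous-time model. Our estimate is a discrete Gr\"onwall argument for the sum of the norms of position and velocity, a quantity that \citet{huang} use for oscillator networks in continuous time. What is particular to \eqref{eq:rnn} is that the implicit damping exactly pays for the position update in this sum, so that the growth rate is governed by $\eta$ alone. Stability of the states of related oscillator networks is studied by \citet{ron} and \citet{con}. We know of no other proof of \eqref{eq:RM}, and of no earlier counterexample.

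\section{Rigorous analysis of the RNN}
\paragraph{Bounds on the hidden states.}
In place of an energy inequality, we only need the following.
\begin{proposition}\label{prop:state}
For $0\le n\le N$, we have $\|\by_n\|,\|\bz_n\|\le t_n\le1$.
\end{proposition}
\begin{proof}
By induction, $(1+h)\|\bz_n\|\le(1+h)t_{n-1}+h\le(1+h)t_n$, and then $\|\by_n\|\le t_{n-1}+ht_n\le t_n$.
\end{proof}

\paragraph{Bounds on the gradients.}
Our main estimate is the next one.
\begin{proposition}\label{prop:main}
For all weights, all data and every parameter $\theta$,
\begin{equation}\label{eq:main}
\left|\frac{\partial\E}{\partial\theta}\right|\le m(1+\bar Y)\,U\,\frac{t_{N+1}t_{N+2}}{6}\,e^{N\eta}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\bp_n=\partial\by_n/\partial\theta$, $\bq_n=\partial\bz_n/\partial\theta$ and $\bD_n=\diag(\sigma'(\bA_{n-1}))$. Differentiating \eqref{eq:rnn} gives
\begin{equation}\label{eq:sens}
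\bp_n=\bp_{n-1}+h\bq_n,\qquad
(1+h)\bq_n=\bq_{n-1}-h\bp_{n-1}+h\bD_n(\bW\bp_{n-1}+\cW\bq_{n-1}+\ba_n),
\end{equation}
where $\ba_n$ is a coordinate vector multiplied by $1$ or by an entry of $\by_{n-1}$, $\bz_{n-1}$ or $\bu_n$. Thus $\|\ba_n\|\le U$, and also $\|\bD_n\|\le1$. With $S_n=\|\bp_n\|+\|\bq_n\|$ and $\rho=1+(1+h)\eta$, the two equations in \eqref{eq:sens} give, in turn,
\begin{equation}\label{eq:key}
S_n\le\|\bp_{n-1}\|+(1+h)\|\bq_n\|\le\rho S_{n-1}+hU.
\end{equation}
As $S_0=0$, we get $\|\bq_k\|\le hU\sum_{j=1}^k\rho^{j-1}$. Since $\bp_n=h\sum_{k=1}^n\bq_k$ and $\|\by_n-\bar\by_n\|_1\le m(1+\bar Y)$,
\begin{equation}\label{eq:sum}
\left|\frac{\partial\E}{\partial\theta}\right|
=\left|\frac1N\sum_{n=1}^N(\by_n-\bar\by_n)^\top\bp_n\right|
\le m(1+\bar Y)\,U\,\frac{h^2}{N}\sum_{1\le j\le k\le n\le N}\rho^{j-1}.
\end{equation}
The last sum has $N(N+1)(N+2)/6$ terms, each at most $e^{(N-1)(1+h)\eta}\le e^{N\eta}$.
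\end{proof}

The published inequality now follows by substitution.
\begin{proposition}\label{prop:RM}
Assume \eqref{eq:assm}. Then \eqref{eq:RM} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $h\le(2N^2U\sqrt m)^{-1}$, for any $r\in[\frac12,1]$ and any data;
\item[(b)] $Nh^r\le1$ (which is automatic for $r=1$), $h\le\frac1{10}$, $U=1$ and $\bar Y\le\frac32$.
\end{enumerate}
\end{proposition}
\begin{proof}
In case (a), $N\eta\le N\sqrt h\le1$ and $t_{N+1}t_{N+2}/6\le N^2h^2\le(2U\sqrt m)^{-1}$. So the right side of \eqref{eq:main} is at most $\frac e2\sqrt m(1+\bar Y)$. In case (b), it is at most $\frac{1.32e}{6}m(1+\bar Y)\le\frac35m(1+\bar Y)\le\frac32m$.
\end{proof}

Case (a) is the first reading of the original statement, with an explicit threshold. Case (b) allows $h=1/N$ when $r=1$. By Proposition \ref{prop:state}, its condition on $\bar Y$ admits every target that the network can reach.

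The proof of Proposition \ref{prop:main} also works with Euclidean norms in $S_n$. If $\eta$ is defined with spectral norms, the bound $\|\by_n-\bar\by_n\|_2\le\sqrt m(1+\bar Y)$ then gives \eqref{eq:main} with $\sqrt m$ in place of $m$, and case (b) holds for every $\bar Y$.

\paragraph{On the sharpness of the bound.}
When $h=1/N$, the estimate \eqref{eq:sum} loses only an absolute constant, for every $r$.
\begin{proposition}\label{prop:sharp}
Let $m,N\ge2$, $h=1/N$, $r\in[\frac12,1]$ and $\lambda=N^{1-r}$. Given $U\ge1$ and $\bar Y\ge0$, let $\Gamma$ be the supremum of $|\partial\E/\partial\theta|$ over all networks satisfying \eqref{eq:assm}, all data with these bounds and all $\theta$. Then
\begin{equation}\label{eq:sharp}
10^{-6}\,m(1+\bar Y)\,U\,\frac{e^\lambda}{\lambda^3}\;\le\;\Gamma\;\le\;8\,m(1+\bar Y)\,U\,\frac{e^\lambda}{\lambda^3}.
\end{equation}
\end{proposition}
The upper bound comes from summing the geometric series in \eqref{eq:sum}. The lower bound comes from a network in which one neuron drives all the others. Both are proved in the supplementary material, \textbf{SM}\S\ref{app:sharp}.

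\paragraph{On vanishing gradients.}
For completeness, we also treat the companion question. Let $\bP_{n,k}$ be the Jacobian of $\by_n$ with respect to a perturbation added to $\sigma(\bA_{k-1})$ at step $k$ only. The contribution of step $k$ to $\partial\E_n/\partial\theta$ is
\begin{equation}\label{eq:partial}
(\by_n-\bar\by_n)^\top\bP_{n,k}\bD_k\ba_k .
\end{equation}
This vanishes when the target is fitted, so a general lower bound can only concern $\bP_{n,k}$.
\begin{proposition}\label{prop:vanish}
Assume \eqref{eq:assm} with $r=1$, and $h\le\frac1{100}$. For $1\le k\le n\le N$ and $\bv\in\R^m$,
\[
\tfrac18\,h\,t_{n-k+1}\|\bv\|\le\|\bP_{n,k}\bv\|\le2\,h\,t_{n-k+1}\|\bv\|.
\]
\end{proposition}
Thus no direction decays exponentially with the lag $n-k$. The proof is in \textbf{SM}\S\ref{app:vanish}. This statement differs from Proposition 3.3 of \citet{cornn}, which assumes that the entries of $\by_n$ have exact order $\sqrt{t_n}$ and concludes that \eqref{eq:partial} has exact order $h^{3/2}$ for entries of $\bW$. By Proposition \ref{prop:state}, that assumption cannot hold uniformly as $h\to0$. For entries of $\bW$, our estimates bound \eqref{eq:partial} in modulus by $2m(1+\bar Y)kh^2$. So for fixed $k$, the order $h^{3/2}$ is valid as an upper bound only.

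\section{Counterexamples}
We show that \eqref{eq:RM} fails in three independent ways when $h=1/N$. In particular, none of the restrictions on $Nh^r$, $\bar Y$ and $U$ in Proposition \ref{prop:RM}(b) can be dropped.

\paragraph{Long sequences.}
Take $m=1$, $N=10^4$, $\bW=1$, $\cW=100$, $\bV=\bb=0$, zero inputs, $\bar\by_n=-1$ and $\theta=\bb$. Condition \eqref{eq:assm} holds with $r=\frac12$. The states are zero, and \eqref{eq:sens} becomes $(1+h)\bq_n=1.01\,\bq_{n-1}+h$. Hence
\[
\frac{\partial\E}{\partial\theta}=h\sum_{n=1}^N\bp_n\ge h^2\bq_N\ge h^3\delta^N1.01^{N-1}\ge10^{-12}e^{-1}1.01^{9999}>10^{30},
\]
while the right side of \eqref{eq:RM} is $3$. Increasing $N$ does not help, since \eqref{eq:sharp} shows that $\Gamma\to\infty$ for every $r<1$. The step that fails in the original proof is the replacement of $(1+3h^r)^{n-k}$ by $1+3(n-k)h^r$.

\paragraph{Wide networks with large targets.}
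For $r=1$, $U=1$ and $\bar Y=\sqrt m$, the lower bound in \eqref{eq:sharp} exceeds $10^{-6}m^{3/2}$, while the right side of \eqref{eq:RM} is $3m$. So \eqref{eq:RM} fails for large $m$. Here the original proof measures $\by_n-\bar\by_n$ in the maximum norm, where the dual norm $\|\cdot\|_1$ is required.

\paragraph{Large inputs.}
The lower bound in \eqref{eq:sharp} grows linearly in $U$, while \eqref{eq:RM} does not depend on the inputs. This affects only the derivatives with respect to $\bV$.

\section{Discussion}
The gradient bound for coRNN reduces to the scalar recursion \eqref{eq:key}. Because $N\eta\le\max\{1+\|\bW\|,\|\cW\|\}$, the estimate \eqref{eq:main} confirms the qualitative conclusion of \citet{cornn}: for bounded weights and data, and $Nh\le1$, the gradient is bounded independently of the sequence length. However, condition \eqref{eq:assm} with $r<1$ lets the weights grow like $N^{1-r}$, and by \eqref{eq:sharp} it does not exclude exploding gradients.

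These are worst-case statements, and they do not bear on the reported empirical performance of coRNN. Explaining why trained networks avoid the worst case would require information beyond the norms of the weights. We have not treated explicit damping, or general frequency and damping parameters, which are considered in the supplement of the original paper.

\appendix
\newpage
\begin{center}
\textbf{Supplementary Material for:}\\
Gradient stability of coRNN: A short proof and the sharp form of the bound
\end{center}

\section{Supplement to the rigorous analysis}
The proofs of Propositions \ref{prop:state}--\ref{prop:RM} do not use this section. Here we prove the two complementary results, both of which rest on the impulse response of one oscillator.

\subsection{Response of a single oscillator}
Let $\kappa_0=\delta$ and $g_0=h\delta$, and for $j\ge1$ let $(1+h)\kappa_j=\kappa_{j-1}-hg_{j-1}$ and $g_j=g_{j-1}+h\kappa_j$. By linearity, the solution of
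\[
p_n=p_{n-1}+hq_n,\qquad(1+h)q_n=q_{n-1}-hp_{n-1}+hf_n,\qquad p_0=q_0=0,
\]
with \emph{force} $f_n$, is
\begin{equation}\label{eq:duh}
q_n=h\sum_{k=1}^n\kappa_{n-k}f_k,\qquad p_n=h\sum_{k=1}^ng_{n-k}f_k .
\end{equation}
\begin{proposition}\label{prop:kernel}
For $0\le j<N$,
\[
\kappa_j\ge\delta(1-t_j)\ge0,\qquad\kappa_j+g_j\le1,\qquad\tfrac12t_{j+1}\le g_j\le\min\{t_{j+1},\tfrac23\}.
\]
\end{proposition}
\begin{proof}
Put $s_j=\kappa_j+g_j$. Then $s_0=1$, $s_j=s_{j-1}-hg_{j-1}$ and $\kappa_j=\kappa_{j-1}-\delta hs_{j-1}$. Since $g_j=h\sum_{i\le j}\kappa_i$, the first two claims follow together by induction. Summing $\delta(1-t_i)\le\kappa_i\le1$ and using $t_j\le1-h$ gives
\[
\tfrac12t_{j+1}\le\delta t_{j+1}(1-t_j/2)\le g_j\le t_{j+1}.
\]
Finally, $g_j-g_{j-1}=h\kappa_j\le h(1-g_j)$ and $1-g_0=\delta$ give $1-g_j\ge\delta^{j+1}\ge e^{-1}>\frac13$.
\end{proof}
Applied to \eqref{eq:rnn}, where the force has modulus at most $1$, this gives $|\by^i_n|+|\bz^i_n|\le t_n$ for each neuron $i$. Hence $\|\by_n\|_2^2+\|\bz_n\|_2^2\le mt_n^2$, which implies the energy bound $mt_n$ of \citet[Proposition 3.1]{cornn}.

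\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\paragraph{Upper bound.}
The right side of \eqref{eq:sum} increases with $\eta$, so we may take $\eta=h^r=h\lambda$. Summing independently over the three gaps $k-j$, $n-k$ and $N-n$ gives
\[
\frac{h^2}{N}\sum_{1\le j\le k\le n\le N}\rho^{j-1}
\le h^3\rho^{N-1}\Big(\frac{\rho}{\rho-1}\Big)^3
\le h^3e^\lambda\Big(\frac2\eta\Big)^3=\frac{8e^\lambda}{\lambda^3}.
\]

\paragraph{Lower bound.}
Let $L=(1+h)\lambda$. Put $w=1$ if $\lambda\ge2$, and $w=0$ otherwise. With $\one$ the all-ones vector and $\be_1$ the first coordinate vector, choose
\[
\bW=w\,\be_1\be_1^\top,\quad\cW=L\,\one\be_1^\top,\quad\bV=0,\quad\bb=\one-\be_1,\quad\bu_n=U\be_1,\quad\bar\by_n=-\bar Y\one,
\]
and $\theta=\bV_{1,1}$. Since $1+w\le L$, we have $\eta=h^r$. Neuron $1$ stays at rest, so every other neuron has constant pre-activation $1$. In \eqref{eq:sens}, the force on neuron $1$ is $w\bp^1_{n-1}+L\bq^1_{n-1}+U$, and the force on each other neuron is $\sigma'(1)L\bq^1_{n-1}$. By \eqref{eq:duh} and induction, all entries of $\bp_n$ and $\bq_n$ are nonnegative.

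We claim that
\begin{equation}\label{eq:q1}
\bq^1_k\ge\frac{hU}{15}\sum_{0\le j<k}e^{j\eta},\qquad 1\le k\le N.
\end{equation}
If $w=0$, the force on neuron $1$ is at least $U$, so $\bq^1_k\ge Ug_{k-1}\ge Ut_k/2$. The claim follows because $e^{j\eta}\le e^2<15/2$. If $w=1$, then $(1+h)\bq^1_k=\rho\,\bq^1_{k-1}+hU$, so $\bq^1_k=hU\sum_{j<k}\delta^{j+1}\rho^j$. Here $\delta^{j+1}\ge e^{-1}$, and $\rho^j\ge(1+\eta)^j\ge e^{j\eta-1/2}$ because $N\eta^2\le1$. This proves \eqref{eq:q1}.

Now let $i\ge2$. We have $\sigma(1)\ge\frac34$, $\sigma'(1)\ge\frac25$ and $hL\ge\eta$. Therefore \eqref{eq:duh}, Proposition \ref{prop:kernel} and \eqref{eq:q1} yield
\[
\by^i_n-\bar\by^i_n\ge\frac{3}{16}t_n^2+\bar Y,\qquad
\bp^i_n\ge\frac{\eta h}{5}\sum_{k<n}(n-k)\bq^1_k\ge\frac{U\eta h^2}{75}\sum_{0\le j<k<\ell\le n}e^{j\eta}.
\]
Both final lower bounds are nondecreasing in $n$, so the mean of their product over $1\le n\le N$ is at least the product of their means (Chebyshev's sum inequality). The first has mean at least $(1+\bar Y)/16$. Neuron $1$ contributes a nonnegative amount to the gradient, and $m-1\ge m/2$. Hence
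\[
\frac{\partial\E}{\partial\theta}\ge\frac m2\cdot\frac{1+\bar Y}{16}\cdot\frac{U\eta h^3}{75}\sum_{0\le j<k<\ell\le n\le N}e^{j\eta}.
\]
Let $J=\lceil1/\eta\rceil$, so that $2\le J\le N$ and $J\eta\le2$. There are $\binom{J+2}{4}\ge J^4/24\ge\eta^{-4}/24$ terms with $j\ge N-J$, and each is at least $e^{\lambda-2}$. Thus
\[
\frac{\partial\E}{\partial\theta}\ge\frac{m(1+\bar Y)U}{57600\,e^2}\cdot\frac{e^\lambda}{\lambda^3},
\]
and $57600\,e^2<10^6$. \qed

\subsection{Proof of Proposition \ref{prop:vanish}}\label{app:vanish}
Condition \eqref{eq:assm} with $r=1$ says that $\|\bW\|\le h$ and $\|\cW\|\le1+h$. Fix $k$ and $\bv$ with $\|\bv\|=1$. In this proof, $h\bp_j$ and $h\bq_j$ denote the derivatives of $\by_{k+j}$ and $\bz_{k+j}$ along the perturbation $\bv$ at step $k$, for $0\le j\le N-k$. In particular, $\bP_{k+j,k}\bv=h\bp_j$. With $\bff_\ell=\bD_{k+\ell}(\bW\bp_{\ell-1}+\cW\bq_{\ell-1})$, formula \eqref{eq:duh} gives
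\[
\bq_j=\kappa_j\bv+h\sum_{\ell=1}^j\kappa_{j-\ell}\bff_\ell,\qquad
\bp_j=g_j\bv+h\sum_{\ell=1}^jg_{j-\ell}\bff_\ell .
\]
Let $M=\max_j\|\bq_j\|$. Then $\|\bp_j\|\le t_{j+1}M\le M$, and so $\|\bff_\ell\|\le(1+2h)M$. At an index $j$ attaining $M$, Proposition \ref{prop:kernel} gives $M\le1-g_j+(1+2h)Mg_j$. As $g_j\le\frac23$, it follows that $M-1\le4hM$. Hence
\[
\|\bff_\ell\|\le\frac{1+2h}{1-4h}\le\frac{17}{16}.
\]
Consequently $\|\bp_j-g_j\bv\|\le\frac{17}{16}H_j$ for every $j$, where
\[
H_j=h\sum_{\ell=0}^{j-1}g_\ell=h\sum_{i=0}^j\kappa_it_{j-i}\le\tfrac12t_{j+1}.
\]
This gives $\|\bp_j\|\le2t_{j+1}$. For the lower bound, we use $\kappa_i\ge\delta(1-t_i)$ and $h\le1/(j+1)$ to obtain
\[
g_j-H_j=h\sum_{i=0}^j\kappa_i(1-t_{j-i})\ge\delta h\sum_{i=0}^j\frac{(j+1-i)(i+1)}{(j+1)^2}
=\frac{\delta h}{(j+1)^2}\binom{j+3}{3}\ge\frac\delta6\,t_{j+1}.
\]
Therefore $\|\bp_j\|\ge g_j-\frac{17}{16}H_j\ge\big(\frac\delta6-\frac1{32}\big)t_{j+1}\ge\frac18t_{j+1}$. Taking $j=n-k$ completes the proof. \qed

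\end{document}
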